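# Why Do Fully-Connected Nets Need $\Omega(d^2)$ Samples? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Arora (2021) exhibited a single classification task with Gaussian inputs that a two-layer convolutional net learns from $O(1)$ samples, while every orthogonal equivariant algorithm needs $\Omega(d^2)$. Such algorithms include SGD on fully-connected nets with Gaussian initialization. Their lower bound rests on a packing estimate for the orthogonal group. We give a one-page proof that uses no packing, volume estimate, random matrix bound or information inequality. Its main step is to differentiate one expectation along a plane rotation and apply Bessel's inequality. The constants are explicit: expected error $1/25$ requires at least $d^2/36$ samples, for every $d$.

## 1 Introduction

Convolutional nets ("ConvNets") often generalize from less data than fully-connected ("FC") nets. Expressiveness cannot explain this, because a wide FC net can represent a given ConvNet. A separation has to use some property of training.

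Li, Zhang and Arora (2021) obtained one from a symmetry. Gradient descent on an FC net with Gaussian initialization is *orthogonal equivariant*: rotating the training and test inputs together does not change the law of its predictions. Their main theorem (Theorem 5.2 there) concerns standard Gaussian inputs in $\mathbb R^{2d}$, labeled according to which half of the vector is longer. Every orthogonal equivariant algorithm needs $\Omega(d^2)$ samples on this task, whereas the number needed by a small ConvNet is bounded independently of $d$.

The difficult half is the lower bound. The original proof passes to the class of all rotated targets, applies the Benedek–Itai bound, and estimates a packing number of that class. The estimate combines four ingredients:

- a comparison between disagreement probability and Frobenius distance;
- a bi-Lipschitz bound for the matrix exponential, due to Szarek;
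- the inverse Santaló inequality;
- a bound on the spectral norm of a Gaussian matrix.

This paper proves the same theorem without any of these steps. We follow one number, the correlation between the learned classifier and the quadratic form that defines the labels. An accurate classifier has correlation bounded away from zero. An equivariant algorithm with $n$ samples achieves expected correlation at most $\sqrt{2n}/d$. Both facts are proved from scratch.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives a warm-up, on which nothing later depends. Section 5 states the theorem and contains the entire proof of the lower bound. Appendix A proves the ConvNet upper bound.

## 2 Related Works

Ng (2004) used rotational invariance to prove sample complexity lower bounds linear in the dimension. Ghosh et al. (2026) prove bounds of that order for sparse logistic models. Abbe and Boix-Adserà (2022) study the cost of equivariance for noisy gradient descent.

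Several works extend the separation of Li et al. (2021) to other tasks. Wang and Wu (2023) prove an $\Omega(d^2)$ bound for a noisy regression problem by packing and Fano's method. Lahoti et al. (2024) use a variant of Fano's inequality for a task with a moving local signal. The shortest related argument we know is that of Zheng (2026, Theorem 6), for noisy regression on a balanced quadratic form. It combines Fano's inequality with the Szarek–Pajor packing theorem for Grassmannians, so the quadratic count comes from a quoted metric entropy estimate. In our proof, $d^2$ is the number of pairs $(i,j)$ with $i\le d<j\le 2d$.

Our ingredients have precedents. The task, the ConvNet, its VC analysis and the bilinear coordinates (1) are from Li et al. (2021). Paying a factor $2^n$ for the possible label sequences is the idea of Benedek and Itai (1991). Correlations of a classifier with low-degree monomials are known as Chow parameters, after Chow (1961). Deriving identities from infinitesimal rotations is a form of Stein's method due to Stein (1995) and Meckes (2008), and Chatterjee (2007) used Stein identities to prove moment and tail bounds. Up to constants, Lemma 5.1 also follows from concentration of measure on the rotation group (Gromov and Milman, 1983).

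What we add is the observation that this one moment bound suffices for the separation, together with a direct derivation of it. We have not found this route in the literature.

## 3 Notation and Preliminaries

Fix $d\ge1$ and let $P_{\mathcal X}=N(0,I_{2d})$. For functions on $\mathbb R^{2d}$, write $\langle f,g\rangle=\mathbb E_{\mathbf x\sim P_{\mathcal X}}[f(\mathbf x)g(\mathbf x)]$ and $\|f\|^2=\langle f,f\rangle$. A *hypothesis* is a measurable function $f:\mathbb R^{2d}\to\{\pm1\}$, so $\|f\|=1$. Define

$$
q(\mathbf x)=\frac1{2\sqrt d}\Big(\sum_{i=1}^d x_i^2-\sum_{j=d+1}^{2d}x_j^2\Big),\qquad h^*=\operatorname{sign}[q],
$$

with $\operatorname{sign}[0]=1$. Since $q$ has mean zero and each $x_i^2$ has variance $2$, we have $\|q\|=1$. The variables $u_i=(x_i+x_{d+i})/\sqrt2$ and $v_i=(x_i-x_{d+i})/\sqrt2$, for $i\le d$, are independent standard Gaussians, and

$$
q=\mathbf u^\top\mathbf v/\sqrt d. \tag{1}
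$$

The *task* $P$ is the law of $(\mathbf x,h^*(\mathbf x))$ for $\mathbf x\sim P_{\mathcal X}$. The error of a hypothesis is $\operatorname{err}(f)=\mathbb P_{\mathbf x}[f(\mathbf x)\ne h^*(\mathbf x)]$.

A *learning algorithm* $\mathcal A$ maps inputs $X=(\mathbf x^{(1)},\dots,\mathbf x^{(n)})$ and labels $\mathbf y\in\{\pm1\}^n$ to a hypothesis $\mathcal A(X,\mathbf y)$. It may use an independent random seed. As usual, predictions are jointly measurable in the data, the seed and the test point.

**Definition 3.1 (Equivariance).** $\mathcal A$ is *orthogonal equivariant* if $\mathcal A(RX,\mathbf y)\circ R\overset{d}{=}\mathcal A(X,\mathbf y)$ for all $X$, $\mathbf y$ and $R\in\mathcal O(2d)$. Here $R$ acts on each input, and $\overset{d}{=}$ is equality in law of random functions. A random hypothesis $f$ is *invariant* if $f\circ R\overset{d}{=}f$ for all $R\in\mathcal O(2d)$.

**Definition 3.2 (Sample complexity).** Run $\mathcal A$ on $n$ independent samples from $P$. Then $\mathcal N^*(\mathcal A,P,\varepsilon)$ is the least $n$ for which the expected error is at most $\varepsilon$. Similarly, $\mathcal N(\mathcal A,P,\varepsilon,\delta)$ is the least $n$ for which the error is at most $\varepsilon$ with probability at least $1-\delta$.

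**ConvNets.** We use the two-layer net of Li et al., which has one filter of length one, square activation and pooling over each half:

$$
\mathsf{CNN}[w,a_1,a_2,b](\mathbf x)=a_1\sum_{i\le d}(wx_i)^2+a_2\sum_{j>d}(wx_j)^2+b. \tag{2}
$$

We write $\mathsf{ERM}_{\mathsf{CNN}}$ for any algorithm that returns the sign of such a net with the fewest training mistakes.

## 4 Warm-up Example and Proof Overview

### 4.1 Example: the second moment

Let $f$ be an invariant random hypothesis. The $d^2$ functions $u_iv_j$ are orthonormal, and orthogonal maps carry any one of them to any other. By Bessel's inequality, each coefficient $\langle f,u_iv_j\rangle$ therefore has mean square at most $1/d^2$. Flipping the sign of a single $u_i$ shows that the coefficients $\langle f,u_iv_i\rangle$ are centered and uncorrelated. Hence (1) gives $\mathbb E\langle f,q\rangle^2\le1/d^2$.

### 4.2 Proof overview

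If an equivariant algorithm receives Gaussian inputs and a label sequence fixed in advance, its output is invariant. With the true labels, its output is one of these $2^n$ invariant hypotheses. Summing second moments over all of them loses too much. Summing $2n$-th moments loses only a factor $(2^n)^{1/(2n)}=\sqrt2$ in the correlation. So it is enough to extend the warm-up to all even moments.

## 5 Lower Bound

We first show that the even moments of $\langle f,q\rangle$ are at most those of a Gaussian with variance $1/d^2$. The separation follows in Section 5.1.

**Lemma 5.1.** For every invariant random hypothesis $f$ and every integer $k\ge1$,

$$
\mathbb E\langle f,q\rangle^{2k}\le\frac{1\cdot3\cdots(2k-1)}{d^{2k}}\le\Big(\frac k{d^2}\Big)^k.
$$

*Proof.* Put $T=\langle f,q\rangle$ and fix $i\le d<j$. Let $R_t$ be the rotation that replaces $(x_i,x_j)$ by $(x_i\cos t+x_j\sin t,\ x_j\cos t-x_i\sin t)$. At $t=0$,

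$$
\frac{\partial}{\partial t}\,(x_ix_j)\circ R_t=x_j^2-x_i^2,\qquad 
\frac{\partial}{\partial t}\,q\circ R_t=\frac2{\sqrt d}\,x_ix_j .
$$

Rotations preserve $P_{\mathcal X}$, so $\langle f,p\circ R_t\rangle=\langle f\circ R_t^{-1},p\rangle$ for every polynomial $p$. Since $f$ is invariant, the quantity

$$
\mathbb E\Big[\langle f,(x_ix_j)\circ R_t\rangle\,\langle f,q\circ R_t\rangle^{2k-1}\Big]
$$

does not depend on $t$. The integrand is a polynomial in $\cos t$ and $\sin t$ with bounded random coefficients, so we may differentiate under the expectation. At $t=0$ this gives

$$
\mathbb E\big[\langle f,x_i^2-x_j^2\rangle\,T^{2k-1}\big]=\frac{2(2k-1)}{\sqrt d}\,\mathbb E\big[\langle f,x_ix_j\rangle^2\,T^{2k-2}\big].
$$

Now sum over the $d^2$ pairs $i\le d<j$. On the left, $\sum_{i,j}(x_i^2-x_j^2)=2d^{3/2}q$. On the right, the monomials $x_ix_j$ are orthonormal, so $\sum_{i,j}\langle f,x_ix_j\rangle^2\le\|f\|^2=1$ by Bessel's inequality. Therefore

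$$
\mathbb E\,T^{2k}\le\frac{2k-1}{d^2}\,\mathbb E\,T^{2k-2}.
$$

Induction on $k$ gives the first inequality. The second is AM–GM, since $1,3,\dots,2k-1$ have mean $k$. ∎

### 5.1 $\Omega(d^2)$ versus $O(1)$ on a single task

**Theorem 5.2** (Li, Zhang and Arora, 2021; here with explicit constants). For every $d\ge1$, every orthogonal equivariant algorithm $\mathcal A$ and every $0<\varepsilon<1/\pi^2$,

$$
\mathcal N^*(\mathcal A,P,\varepsilon)\ge2\Big(\frac1\pi-\sqrt\varepsilon\Big)^2d^2 .
$$

In particular, $\mathcal N^*(\mathcal A,P,\varepsilon_0)\ge d^2/36$ for $\varepsilon_0=1/25$. In contrast, the two-layer ConvNet (2) satisfies

$$
\mathcal N(\mathsf{ERM}_{\mathsf{CNN}},P,\varepsilon,\delta)=O\Big(\frac1\varepsilon\Big(\log\frac1\varepsilon+\log\frac1\delta\Big)\Big)
$$

uniformly in $d$, and gradient descent on its second layer realizes $\mathsf{ERM}_{\mathsf{CNN}}$.

*Proof of Theorem 5.2.* **Upper bound:** see Appendix A.

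**Lower bound:** Suppose that the output $\hat f$ of $\mathcal A$ on $n$ samples has expected error at most $\varepsilon$. We have $n\ge1$: with no samples $\hat f$ is invariant, and swapping the two halves of $\mathbf x$ shows that its expected error is $1/2$.

*Accuracy forces large correlation.* By (1), conditionally on $\mathbf v$ the variable $q$ is a centered Gaussian with standard deviation $\|\mathbf v\|_2/\sqrt d\ge\|\mathbf v\|_1/d$. Thus $\mathbb E|q|\ge\sqrt{2/\pi}\;\mathbb E|v_1|=2/\pi$. Pointwise, $\hat fq=|q|-2|q|\,\mathbf 1[\hat f\ne h^*]$. Cauchy–Schwarz over both $\mathbf x$ and $\hat f$, together with $\|q\|=1$, gives

$$
\mathbb E\langle\hat f,q\rangle\ge\frac2\pi-2\sqrt\varepsilon. \tag{3}
$$

*Equivariance forces small correlation.* Let $X$ be the training inputs. For each fixed $\mathbf y\in\{\pm1\}^n$, put $f_{\mathbf y}=\mathcal A(X,\mathbf y)$, which is random through $X$ and the seed. It is invariant, because $X\overset d=RX$ and $\mathcal A$ is equivariant:

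$$
f_{\mathbf y}\circ R\;\overset d=\;\mathcal A(RX,\mathbf y)\circ R\;\overset d=\;f_{\mathbf y}.
$$

For every value of $X$ and the seed, $\hat f$ is one of the $2^n$ hypotheses $f_{\mathbf y}$. By Jensen's inequality and Lemma 5.1 with $k=n$,

$$
\big(\mathbb E\langle\hat f,q\rangle\big)^{2n}\le\mathbb E\langle\hat f,q\rangle^{2n}\le\sum_{\mathbf y}\mathbb E\langle f_{\mathbf y},q\rangle^{2n}\le\Big(\frac{2n}{d^2}\Big)^n. \tag{4}
$$

Together, (3) and (4) give $2/\pi-2\sqrt\varepsilon\le\sqrt{2n}/d$, which is the stated bound. Finally, $2(1/\pi-1/5)^2=0.02799\ldots>1/36$. ∎

**Remark 5.1.** Inequality (4) uses only that each label takes two values. The lower bound on the samples needed to learn $h^*$ therefore also holds if the training labels are noisy, or are chosen by a helpful teacher who sees all the inputs.

## 6 Conclusion

The $\Omega(d^2)$ versus $O(1)$ separation between FC nets and ConvNets follows from a moment recursion for a single correlation. The proof covers the same task and the same algorithms as the original theorem, including randomized algorithms with arbitrary output hypotheses. We have not treated the further results of Li et al., such as their bounds that grow as $\varepsilon\to0$, or their question of whether a single task can require $\Omega(d^2/\varepsilon)$ samples.

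## A Proof of the Upper Bound in Theorem 5.2

This half is standard, and we claim no novelty for it. As in Li et al., we use the classical VC bound. We need it only for halfplanes, which have VC dimension $3$.

**Theorem A.1** (Blumer et al., 1989, Theorem 2.1, specialized). Let $\mathcal H$ be the class of signs of affine functions on $\mathbb R^2$, and let $0<\varepsilon,\delta<1$. Draw

$$
n\ge\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{24}\varepsilon\log_2\frac{13}\varepsilon\Big\}
$$

independent points from any distribution on $\mathbb R^2$, labeled by a member of $\mathcal H$. With probability at least $1-\delta$, every member of $\mathcal H$ that fits the sample has error at most $\varepsilon$.

**Sample complexity.** The net (2) is an affine function of the two features $s_1(\mathbf x)=\sum_{i\le d}x_i^2$ and $s_2(\mathbf x)=\sum_{j>d}x_j^2$. Its sign equals $h^*$ when $(w,a_1,a_2,b)=(1,1,-1,0)$. So $\mathsf{ERM}_{\mathsf{CNN}}$ fits the sample, and Theorem A.1 applied to $(s_1,s_2)$ gives the bound.

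**Gradient descent.** We follow the usual argument for separable data (see Soudry et al., 2018, Lemma 1). Freeze the filter at any $w\ne0$, which Gaussian initialization provides almost surely. From any starting point, train $\theta=(a_1,a_2,b)$ on the logistic loss

$$
\mathcal L(\theta)=\sum_{m=1}^n\ln\big(1+e^{-\theta^\top\mathbf z_m}\big),\qquad 
\mathbf z_m=y_m\big(w^2s_1(\mathbf x^{(m)}),\ w^2s_2(\mathbf x^{(m)}),\ 1\big).
$$

The Hessian has norm at most $\beta=\frac14\sum_m\|\mathbf z_m\|_2^2$. With a fixed step size $0<\eta\le1/\beta$, Taylor's theorem shows that each step lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|_2^2$.

Let $\theta^*=(1,-1,0)$. Almost surely no training point has $q=0$, so $\mu=\min_m\theta^{*\top}\mathbf z_m>0$. If $\theta$ misclassifies a training point, then $\theta^\top\mathbf z_m\le0$ for some $m$, and

$$
\sqrt2\,\|\nabla\mathcal L(\theta)\|_2\ge-\theta^{*\top}\nabla\mathcal L(\theta)=\sum_{m=1}^n\frac{\theta^{*\top}\mathbf z_m}{1+e^{\theta^\top\mathbf z_m}}\ge\frac\mu2 .
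$$

A step from such a $\theta$ lowers $\mathcal L$ by at least $\eta\mu^2/16$. Since $\mathcal L$ is nonnegative and never increases, this happens only finitely often. All later iterates have zero training error, so gradient descent realizes $\mathsf{ERM}_{\mathsf{CNN}}$. ∎
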